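# The Value of Modularity in Infrastructure Investment with Short-Lived Capital

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small production units can be bought at staggered dates, which lets a firm shrink by declining to replace them. We determine what this flexibility is worth when lifetimes are short. Demand is a geometric Brownian motion with volatility $\sigma$. Profit is homogeneous in demand and capacity, and concave with a nondegenerate maximum in capacity. Every unit lasts exactly $T$ years, and we let $T\to0$ at a fixed annuitized cost. Relative to freely adjustable capital, a firm that runs one unit at a time suffers a loss of order $T$. We prove that with divisible capital and an evenly staggered initial fleet, the least loss is asymptotic to an explicit curvature factor times
$$\frac{3}{4\pi^2}(\sigma^2T)^2\log^2(\sigma^2T).$$
Every policy attaining this loss invests unevenly: for $0<s<1$, its normalized ordering rate over windows of length $T(\sigma^2T)^s$ is asymptotically lognormal, with log-variance $\frac13\log\frac1{1-s}$. With at most $N$ units and a staggered start, the loss is of order $T/N+T^2\log^2T$, uniformly in $N$.

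*Keywords:* modular infrastructure, irreversible investment, vintage capital, singular control with delay, lead time

## 1. Introduction

Mass production and automation allow a large plant to be replaced by many small, short-lived units (Dahlgren et al., 2013). Dahlgren and Leung (2015) value this alternative through an optimal multiple stopping problem. Their firm is a price taker with a capacity limit, so it renews either all of its capacity or none. This captures the benefit of short lifetimes and lead times, but the number of units plays no role. They note that price taking must be reconsidered when supply affects the price.

Once it does, the firm wants capacity to follow demand, and the number of units matters. In a staggered fleet some unit is always about to expire. However, each order returns one lifetime later as a retirement, so responding to demand disturbs the staggering that made the response possible. The state of the problem is the entire age distribution.

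Our main result is the leading term of the value lost to commitment as the lifetime $T$ tends to zero, under the assumptions of Section 2. For an evenly staggered initial fleet it is an explicit multiple of $T^2\log^2T$ (Theorem 1). This lies strictly between the $O(T^2)$ loss under exponential depreciation and the order $T$ loss of a single plant. We also identify the limiting distribution of the ordering rate under every asymptotically optimal policy (Theorem 2). It is lognormal and free of all model parameters, so orders are irregular even though there are no fixed costs. Finally, we find how many units are needed, up to a constant factor (Theorem 3).

The multiple stopping literature separates consecutive exercises by a refraction period, which rules out overlapping vintages (Carmona and Touzi, 2008; Christensen and Lempa, 2015; Leung et al., 2015). Explicit solutions with decreasing returns assume that capital is permanent or decays exponentially (Pindyck, 1988; Bertola, 1998; Riedel and Su, 2011). With permanent capital, a lead time can be absorbed into a scalar state (Aïd et al., 2015), and we treat lead time in the same way. Fixed lifetimes and their replacement echoes have been studied mainly in deterministic models (Benhabib and Rustichini, 1991; Boucekkine et al., 1997). We know of no earlier result giving even the order of the loss in the stochastic problem.

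The closest mathematical analogue is dynamic matching on a line with $m$ supply units. Kanoria (2021) related it to the planar matching theorem of Ajtai et al. (1984) and controlled it through a hierarchy of intervals. Kanoria (2026) showed that the optimal distance has order $(\log m)/m$. Our cost is different and we do not use those results, but we borrow the idea of a hierarchy. Our upper bound makes a multiplicative cascade (Mandelbrot, 1974) stationary under demand noise. The matching lower bound and the lognormal law come from an inequality for the harmonic extension of the age distribution.

Section 2 states the problem and Section 3 gives the main results. Section 4 treats the number of units and the critical investment cost, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Problem Formulation

Demand follows
$$dX_t=\alpha X_t\,dt+\sigma X_t\,dW_t,\qquad X_0=x>0,$$
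where $\sigma>0$ and $W$ is a Brownian motion with augmented filtration $(\mathcal F_t)$. The discount rate is $r>\max(\alpha,0)$. Capacity $k$ earns operating profit at rate $Xh(k/X)$, where $h:[0,\infty)\to[0,\infty)$ is continuous and concave. This allows units to be idled: with concave revenue function $\mathrm{Rev}$ and operating cost $c$, take $h(z)=\max_{0\le q\le z}(\mathrm{Rev}(q)-cq)$.

Capacity ordered at time $t$ costs $I$ per unit and serves during $[t+\nu,t+\nu+T)$, where $\nu\ge0$ is the lead time. A *policy* is a nondecreasing, right-continuous, adapted process $(L_t)_{t\ge-T}$ of cumulative orders. Its deterministic values on $[-T,0)$ describe the *inherited fleet*. The capacity in service at date $t+\nu$ is
$$K_t=L_t-L_{t-T}.$$

Define the annuitized cost $\kappa$ by $I=\kappa\int_\nu^{\nu+T}e^{-rt}dt$. Charging $\kappa$ per year of service, in place of $I$ on ordering, changes the objective only by the sunk charge on the inherited fleet. Conditioning on $\mathcal F_t$, the value of operations from date $\nu$ onward is
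$$V=\sup_L\mathbb E\int_0^\infty e^{-rt}X_t\,g(K_t/X_t)\,dt,\qquad g(z)=e^{-r\nu}\Big(\mathbb E\Big[\frac{X_\nu}{x}h\Big(\frac{xz}{X_\nu}\Big)\Big]-\kappa z\Big).$$

**Standing assumption.** The concave function $g$ attains its maximum at a point $z^*>0$, near which it is $C^2$ with $g''(z^*)<0$.

We measure capacity so that $z^*=1$. The inherited fleet is *evenly staggered* if $L_t=x(1+t/T)$ on $[-T,0)$. Freely adjustable capital would give $K=X$ and the value $V^*=xg(1)/(r-\alpha)$. Put
$$\delta_t=K_t/X_t-1,\qquad \ell(z)=g(1)-g(1+z),\qquad \lambda=-g''(1)/2.$$
The function $\ell$ is convex and grows at most linearly. Hence $\ell(z)\sim\lambda z^2$ at zero and $\ell(z)\le Cz^2$ on $[-1,\infty)$. We have
$$V^*-V=\frac{x}{r-\alpha}\inf_L\langle\ell(\delta)\rangle,\qquad \langle\zeta\rangle=\frac{r-\alpha}{x}\,\mathbb E\int_0^\infty e^{-rt}X_t\zeta_t\,dt. \tag{1}$$
All limits are taken as $T\to0$ with $h,\kappa,\nu,\alpha,\sigma,r,x$ fixed. We write
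$$\varepsilon=\sigma^2T,\qquad J=\log(1/\varepsilon),\qquad c_*=\frac{3}{4\pi^2}.$$

In the proofs we change measure with density process $e^{-\alpha t}X_t/x$ and count time in lifetimes. With $b=1+\alpha/\sigma^2$ and $\rho=(r-\alpha)/\sigma^2$, this gives
$$dX_t=b\varepsilon X_t\,dt+\sqrt\varepsilon X_t\,dW_t,\quad K_t=L_t-L_{t-1},\quad \langle\zeta\rangle=\rho\varepsilon\int_0^\infty e^{-\rho\varepsilon t}\,\mathbb E\zeta_t\,dt. \tag{2}$$
We write $O_*(c)$ for a random quantity whose $L^q(\mathbb P)$ norm is at most $C_qc$ for every finite $q$. Constants do not depend on $\varepsilon$, time or position. The norm of $L^p(0,1)$ is $\|\cdot\|_p$.

Auxiliary randomness can be used in constructing a policy and removed afterwards.

**Proposition 1.** *Let $W$ be a Brownian motion in a larger filtration $(\mathcal G_t)$. Let $L$ be an integrable order process adapted to $(\mathcal G_t)$, with a $\mathcal G_0$-measurable inherited fleet. Then $\bar L_t=\mathbb E[L_t\mid\mathcal F_\infty]$ is a policy with inherited fleet $(\mathbb EL_t)_{t<0}$, and $\mathbb E\phi(\bar\delta_t)\le\mathbb E\phi(\delta_t)$ for every convex $\phi$.*

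**Proof.** A regular conditional law gives a nondecreasing, right-continuous version of $\bar L$. The increments of $W$ after $t\vee0$ are independent of $\mathcal G_{t\vee0}$, so $\bar L_t$ is $\mathcal F_{t\vee0}$-measurable. The inequality is Jensen's. $\square$

## 3. Analytical Results

### 3.1. Age Profiles

In the units of (2), $dL_t=dL_{t-1}+dK_t$. The orders placed during one lifetime therefore form a measure on the circle $\mathbb T=\mathbb R/\mathbb Z$ that is carried over to the next lifetime. If capacity followed demand exactly, this measure would receive fresh noise on every turn and could not stay nonnegative. Repairing it requires a gap between capacity and demand. The next two lemmas give the tools for bounding that gap from below and above.

Let $P_y$ be the Poisson kernel on $\mathbb T$, with Fourier coefficients $e^{-2\pi|k|y}$. It is a probability density, and for $0<y\le1$,
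$$\|P_y'\|_1\le\frac1y,\qquad \frac1{2\pi y}\le\|P_y\|_2^2=\coth(2\pi y)\le\frac Cy. \tag{3}$$
Fix a nonnegative $\gamma\in C_c^\infty((0,1)\times\mathbb R)$ and set
$$G(s,z)=\int(z'-z)^+\gamma(s,z')\,dz',\qquad U(s,z)=\int(z'-z)^+\gamma(s,z')^2\,dz'.$$
For a distribution $a$ on $\mathbb T$, write $a_y=P_y*a$ and $s(y)=\log y/\log\varepsilon$. Define
$$F(a)=\int_\varepsilon^1\!\!\int_{\mathbb T}G(s(y),a_y)\,d\theta\,dy,\qquad \Psi_a=\int_\varepsilon^1P_y*G_z(s(y),a_y)\,dy.$$
The functional $F$ is convex and nonnegative, and its gradient at $a$ is the smooth function $\Psi_a$.

**Lemma 1.** *For every distribution $a$,*
$$\|\Psi_a'\|_2^2\le-\frac12\int_0^1\!\!\int_{\mathbb T}U_s(s,a_{\varepsilon^s})\,d\theta\,ds.$$

**Proof.** The Dirichlet form of the Poisson semigroup is
$$\mathcal E(f_1,f_2)=\sum_k2\pi|k|\hat f_1(k)\overline{\hat f_2(k)}=\iint\frac{\pi(f_1(\theta)-f_1(\theta'))(f_2(\theta)-f_2(\theta'))}{2\sin^2\pi(\theta-\theta')}\,d\theta\,d\theta'.$$
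Let $f_y=G_z(s(y),a_y)$ and $\omega=2\pi|k|$. By Cauchy–Schwarz,
$$\omega^2\Big|\int e^{-\omega y}\hat f_y(k)\,dy\Big|^2\le\frac\omega2\int|\hat f_y(k)|^2dy.$$
Summing over $k$ gives $\|\Psi_a'\|_2^2\le\frac12\int\mathcal E(f_y,f_y)\,dy$.

Since $G_{zz}=\gamma$ and $U_{zz}=\gamma^2$, Cauchy–Schwarz also gives
$$(G_z(s,z)-G_z(s,z'))^2\le(U_z(s,z)-U_z(s,z'))(z-z').$$
As in the Stroock–Varopoulos inequality (Varopoulos, 1985), it follows that
$$\mathcal E(f_y,f_y)\le\mathcal E(U_z(s(y),a_y),a_y)=-\int_{\mathbb T}U_z(s(y),a_y)\,\partial_ya_y\,d\theta.$$
Finally, $U(s(y),a_y)$ vanishes at $y=\varepsilon$ and $y=1$. The chain rule therefore gives $\int_\varepsilon^1U_z\,\partial_ya_y\,dy=\int_0^1U_s\,ds$. $\square$

For integers $B$ and $n$, take $B^n$ independent Brownian motions in a time variable $\tau$, each with variance rate $B^{-n}$. Let $Z_\tau(iB^{-n})$ be the sum of the first $i$ of them, and interpolate linearly to obtain $Z_\tau(\theta)$ for $\theta\in[0,1]$.

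**Lemma 2.** *Let $0<\eta<1$. There is an integer $B$ such that, for all large $n$, some filtered probability space carries these Brownian motions, an adapted process $a_\tau$ of probability densities on $(0,1]$, and a progressive process $j_\tau(\theta)$ with the following properties. The distribution functions $A_\tau$ of $a_\tau$ satisfy*
$$dA_\tau(\theta)=dZ_\tau(\theta)-A_\tau(\theta)\,dZ_\tau(1)+j_\tau(\theta)\,d\tau. \tag{4}$$
*Moreover, uniformly in $n$, $\tau$ and $\theta$,*
$$\mathbb Ea_\tau(\theta)=1,\quad \frac1{a_\tau(\theta)}=O_*(1),\quad j_\tau(\theta)=O_*(n),\quad \mathbb E\|j_\tau\|_2^2\le(1+\eta)^5c_*(n\log B)^2. \tag{5}$$

The proof is in Appendix A.

### 3.2. Optimal Modular Investment

We can now state the main results, which are proved in Appendices B and C.

**Theorem 1.** *Under the standing assumption, if the inherited fleet is evenly staggered, then as $T\to0$,*
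$$V^*-V=(1+o(1))\,\frac{\lambda x}{r-\alpha}\cdot\frac{3}{4\pi^2}\,(\sigma^2T)^2\log^2(\sigma^2T).$$
*The lower bound on $V^*-V$ holds uniformly over all inherited fleets.*

**Remark 1.** The inherited fleet affects $K_t$ only for $t<T$. A firm with any other fleet, or none, can place the same orders and incur the same loss after the first lifetime.

To describe the orders, fix $0<s<1$. In the original time units, let
$$\iota_t=\frac{L_t-L_{t-T\varepsilon^s}}{\varepsilon^sX_t}.$$
This is the ordering rate over a window of length $T\varepsilon^s$, divided by the steady replacement rate $X_t/T$.

**Theorem 2.** *Consider any family of policies attaining the asymptotic loss in Theorem 1, that is, with $\langle\ell(\delta)\rangle\sim\lambda c_*\varepsilon^2J^2$. For every $0<s<1$ and every bounded continuous $\phi$,*
$$\langle\phi(\iota)\rangle\longrightarrow\mathbb E\,\phi\big(e^{\varsigma\mathcal N-\varsigma^2/2}\big),\qquad \varsigma^2=\frac13\log\frac1{1-s},$$
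*where $\mathcal N$ is standard normal.*

Orders are thus nearly even over windows with $s$ close to zero. Their dispersion grows without bound as $s$ approaches one.

## 4. Application to Infrastructure Investments

### 4.1. Number of Units

Suppose that at most $N$ units, of freely chosen sizes, may be in service at once. Then $L$ is a step process with at most $N$ jumps in each interval $(t-T,t]$. Let the inherited fleet consist of units of size $x/N$ ordered at the dates $-iT/N$, $1\le i<N$, and call the resulting value $V_N$. For $N=1$ the firm starts without capital and its investments are separated by at least $T$, as in Dahlgren and Leung (2015).

**Theorem 3.** *There are constants $C$ and $T_0>0$ such that, for all $T\le T_0$ and all $N\ge1$,*
$$C^{-1}\Big(\frac\varepsilon N+\varepsilon^2J^2\Big)\le V^*-V_N\le C\Big(\frac\varepsilon N+\varepsilon^2J^2\Big).$$
*For a single unit, $V^*-V_1\sim\frac{\lambda x}{r-\alpha}\cdot\frac{\varepsilon}2$.*

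**Proof.** We work in the units of (2). Appendix B gives a policy $L$, starting from the evenly staggered fleet, with $\delta_t=O_*(\varepsilon J)$ for every $t$. Let $t'=\lfloor Nt\rfloor/N$. The policy $t\mapsto L_{t'}$ is admissible for $V_N$, and its relative gap is
$$(1+\delta_{t'})X_{t'}/X_t-1=O_*\big(\varepsilon J+\sqrt{\varepsilon/N}\big).$$
This proves the upper bound.

Theorem 1 gives a lower bound of order $\varepsilon^2J^2$. For the other term, divide a lifetime into $4N$ equal intervals. Since $K$ jumps at most $2N$ times per lifetime, it is constant inside at least $2N$ of them. We have $\ell(z-1)\ge c\min(\log^2z,1)$ for some $c>0$. By Brownian scaling, the loss of the best constant capacity on a given interval is at least
$$\frac{c\,\varepsilon}{(4N)^2}\inf_y\int_0^1\min\{(y-\widetilde W_\theta)^2,1\}\,d\theta,$$
where $\widetilde W$ is a Brownian motion with drift $O(\sqrt\varepsilon)$. The infimum is Lipschitz in the path and almost surely positive at zero drift. For small $\varepsilon$ it therefore exceeds a fixed positive constant with probability at least $3/4$. In expectation, at least $N$ intervals have both this property and constant $K$. Each lifetime thus contributes at least $c'\varepsilon/N$.

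For $N=1$, the discounted average loss over the life of a unit, conditional on its order date and the past, is at least
$$\ell_1=\inf_{z\ge0}\frac{\int_0^1e^{-\rho\varepsilon\theta}\,\mathbb E\,\ell(zx/X_\theta-1)\,d\theta}{\int_0^1e^{-\rho\varepsilon\theta}\,d\theta}.$$
Write $z=1+y\sqrt\varepsilon$. The choice $y=0$ and Fatou's lemma give
$$\ell_1/\varepsilon\to\lambda\min_y\int_0^1\mathbb E(y-W_\theta)^2d\theta=\lambda/2.$$
For small $\varepsilon$, time without capacity costs $\ell(-1)>\ell_1$. The least value of $\langle\ell(\delta)\rangle$ is therefore $\ell_1$, obtained by immediate replacement. $\square$

The loss falls like $1/N$ until $N$ is of order $1/(\sigma^2T\log^2(\sigma^2T))$. Further subdivision improves it by at most a constant factor.

**Remark 2.** Exponential depreciation with the same mean life and annuitized cost gives a smaller order of loss. In the units of (2), let $dK=dL-K\,dt$ and $K_0=x$, and invest just enough to keep $K\ge X$. Then $\log(K/X)$ is a reflected Brownian motion started at zero, with drift $-1+O(\varepsilon)$ and variance rate $\varepsilon$. For small $\varepsilon$ it is stochastically dominated by an exponential variable of mean $\varepsilon$, so the loss is $O(\varepsilon^2)$. Modeling fixed lifetimes by exponential decay therefore understates the loss by a factor of order at least $J^2$.

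### 4.2. Critical Investment Cost

Take isoelastic profit $h(z)=z^\beta/\beta$ with $0<\beta<1$, before capacity is normalized. Direct maximization gives
$$\max g=\frac{1-\beta}\beta\,\kappa^{-\beta/(1-\beta)}e^{-(r-\alpha)\nu-\beta\sigma^2\nu/2},\qquad \frac{g(z^*z)}{\max g}=\frac{z^\beta-\beta z}{1-\beta}.$$
Hence $\lambda/\max g=\beta/2$, and $V/V^*$ depends on neither $\kappa$ nor $\nu$. When $V>0$, as it is for small $T$, define $\vartheta$ by $V/V^*=e^{-\beta\sigma^2\vartheta/2}$. Profit per unit of discounted demand over the operating period is then
$$\frac{V}{\mathbb E\int_\nu^\infty e^{-rt}X_t\,dt}=\frac{1-\beta}\beta\,\kappa^{-\beta/(1-\beta)}e^{-\beta\sigma^2(\nu+\vartheta)/2}. \tag{6}$$
The same applies to $V_1$. Commitment therefore acts as an additional lead time $\vartheta$. Theorems 1 and 3 give the following comparison.

**Corollary 1.** *With isoelastic profit, as $T\to0$,*
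$$\vartheta\sim T/2\ \text{ for a single plant},\qquad \vartheta\sim c_*\sigma^2T^2\log^2(\sigma^2T)\ \text{ for an evenly staggered divisible fleet}.$$
*When both values are positive, a small-scale technology is at least as good as a large one under criterion (6) exactly when $I_{small}\le I_{crit}$, where*
$$\frac{I_{crit}}{I_{large}}=\frac{e^{-r\nu_{small}}(1-e^{-rT_{small}})}{e^{-r\nu_{large}}(1-e^{-rT_{large}})}\exp\Big\{\frac{(1-\beta)\sigma^2}2\big[(\nu+\vartheta)_{large}-(\nu+\vartheta)_{small}\big]\Big\}.$$

The first factor is the usual annuity comparison, and the second is the premium for flexibility. Criterion (6) compares continuing operations, so it omits the one-time gain from starting production earlier.

## 5. Conclusions

For short-lived capital and the profit functions of Section 2, staggering many units reduces the cost of commitment from order $T$ to order $T^2\log^2T$. We have found the sharp constant, the distribution of orders that attaining it requires, and the order of the number of units beyond which subdivision brings little. With isoelastic profit, a single plant's lifetime counts about half as much as its lead time, while a fleet's lifetime has no first-order effect.

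The results are asymptotic. We prove no rate of convergence, so their accuracy at a particular lifetime is not established. We also leave open the least cost of building a staggered fleet from nothing, and the amount of randomness in lifetimes that would remove the logarithm.

## Appendix A. Proof of Lemma 2

We choose a law for the density, construct dynamics that preserve it, and estimate their drift. Constants may depend on $\eta$ and $B$, but not on $n$.

**Step 1: the law.** Choose $B\ge5$ with $1+\log B\le(1+\eta)\log B$. Let $\mathbb H\subset L^2(0,1)$ consist of the mean-zero functions that are constant on each of $B$ equal subintervals. Write $y_i$ for the values of $y\in\mathbb H$, and a dot for the inner product. Let $\mathcal Iy(\theta)=\int_0^\theta y$.

On the space of all mean-zero functions, the cosine basis shows that $\mathcal I$ has singular values $1/(\pi i)$, $i\ge1$. By the min–max principle, its singular values $\sigma_1,\dots,\sigma_{B-1}>0$ on $\mathbb H$ have sum $\Sigma\le(1+\log B)/\pi$. Let $(e_i)$ be the corresponding orthonormal basis of $\mathbb H$.

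Take independent variables $\zeta_i$ of variance one with a common smooth, even, compactly supported density. We require Fisher information at most $1+\eta$, and a score (the gradient of the log density) with moments of all orders. For large $M$, a rescaling of the density proportional to $\exp(-z^2/2-1/(M^2-z^2))$ on $(-M,M)$ qualifies. Put $\Xi=\sum_i\sqrt{\sigma_i/\Sigma}\,\zeta_ie_i$, and let $S$ be its score. Then
$$\mathbb E\|\Xi\|_2^2=1,\qquad \mathbb E\|\mathcal IS\|_2^2\le(1+\eta)\Sigma^2\le(1+\eta)^3\pi^{-2}\log^2B. \tag{A.1}$$

The cells of level $k$ are the $B$-adic subintervals of $(0,1]$ of length $B^{-k}$. A cell $v$ has length $|v|$ and children $vi$. We write $w\prec v$ if $w$ strictly contains $v$. To each cell of level $k<n$, attach an independent vector
$$Y_v\overset{d}{=}\Xi/\sqrt{t_k},\qquad t_k=3((1+\eta)n-k),$$
with score $S_v$. Then $\|Y_v\|_\infty\le C/\sqrt n\le1/2$ for large $n$, and $S_v=O_*(\sqrt n)$. Let $\Pi$ be the joint density of these vectors. Define
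$$a_{(0,1]}=1,\qquad a_{vi}=a_v(1+Y_{v,i}),\qquad m_v=|v|a_v.$$
The values on level $n$ define a probability density $a$ that gives mass $m_v$ to $v$.

By independence, $\mathbb Ea_v=1$ and $\mathbb Ea_v^{-q}\le(1+C_q/n)^n\le e^{C_q}$. At level $k$, Taylor expansion gives
$$\frac1B\sum_i\mathbb E(1+Y_{v,i})^{-2}=1+\frac3{t_k}+O(n^{-3/2}).$$
Since $1+3/t_k=t_{k-1}/t_k$, the product telescopes. Uniformly in $k$,
$$\sum_{v\text{ of level }k}|v|\,\mathbb Ea_v^{-2}=(1+o(1))\,t_0/t_k. \tag{A.2}$$

**Step 2: stationary dynamics.** Let $z_v$ be the increment of $Z$ across $v$, divided by $|v|$. Let $\xi_v=(z_{vi}-z_v)_i\in\mathbb H$. We seek a solution of
$$dY_v=\frac{d\xi_v-Y_v\,dz_v}{a_v}+\frac{D_v}{m_va_v}\,d\tau. \tag{A.3}$$

Let $d_i\in\mathbb H$ represent the functional $y\mapsto y_i$, so that $d_i\cdot d_i=B-1$. The process $\xi_v$ has covariance rate $\mathrm{Id}/|v|$. It is independent of $z_v$, and of $z_w$ and $\xi_w$ for $w\prec v$. If $v\subset wi$, then $z_v$ has covariance rate $1/|w|$ with $z_w$ and $d_i/|w|$ with $\xi_w$. The covariance blocks of (A.3) therefore vanish for disjoint cells, and otherwise are
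$$\Gamma_{vv}=\frac{\mathrm{Id}+Y_v\otimes Y_v}{m_va_v},\qquad \Gamma_{wv}=\Gamma_{vw}^{\top}=-\frac{(d_i-Y_w)\otimes Y_v}{m_wa_v}\quad(v\subset wi).$$

On $\{\Pi>0\}$, consider
$$\mathcal Af=\frac1\Pi\Big[\frac12\sum_v\operatorname{div}_v(\Pi\,\Gamma_{vv}\nabla_vf)+\sum_{w\prec v}\operatorname{div}_w(\Pi\,\Gamma_{wv}\nabla_vf)\Big].$$
Its second-order part is $\frac12\operatorname{tr}(\Gamma\nabla^2f)$, and the divergence theorem gives $\int\mathcal Af\,d\Pi=0$. The cross terms are arranged so that their drift acts only on the smaller cell. Expanding them shows that $\mathcal A$ is the generator of (A.3) when
$$D_v=\frac12S_v+Y_v\Big[\frac{Y_v\cdot S_v+B}2-\sum_{w\prec v}\frac{m_v}{m_w}\chi_{wv}\Big], \tag{A.4}$$
where, for $v\subset wi$,
$$\chi_{wv}=(d_i-Y_w)\cdot S_w-(B-1)-\frac{B-1-Y_{w,i}}{1+Y_{w,i}}.$$
Set the drift to zero where $\Pi=0$.

We use the following case of the superposition principle (Trevisan, 2016, Theorem 2.5). Suppose a diffusion operator $\mathcal A$ has Borel coefficients that are integrable under a probability law $\Pi$, and $\int\mathcal Af\,d\Pi=0$ for all $f\in C_c^2$. Then its martingale problem on $[0,1]$ has a continuous solution with law $\Pi$ at every time.

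These conditions hold here. Concatenating solutions through their regular conditional laws gives a solution on $[0,\infty)$, whose paths remain in the support of $\Pi$. On an extension of the probability space it is a weak solution of (A.3) (Karatzas and Shreve, 1991, Proposition 5.4.6).

**Step 3: the drift.** Apply Itô's formula to $a_{vi}=a_v+a_vY_{v,i}$. Induction on the level gives
$$da_v=dz_v-a_v\,dZ(1)+\frac{H_v}{m_v}\,d\tau,$$
where $H_{(0,1]}=0$ and
$$Q_v=D_v+Y_v(H_v+m_v-1),\qquad \frac{H_{vi}}{m_{vi}}=\frac{H_v+Q_{v,i}}{m_v}.$$
The term $Y_v(m_v-1)$ comes from the covariation of $a_v$ and $Y_v$. Integrating the level-$n$ equations over $(0,\theta]$ yields (4), with
$$j(\theta)=\sum_{v\ni\theta}a_v^{-1}(\mathcal IQ_v)(\theta_v). \tag{A.5}$$
The sum runs over levels below $n$, and $\theta_v$ is the relative position of $\theta$ in $v$.

Since $m_{vi}/m_v\le3/(2B)$, the sum in (A.4) is $O_*(\sqrt n)$. Thus $D_v=\frac12S_v+O_*(1)$. Also $|H_{vi}|\le\frac12|H_v|+\|D_v\|_\infty+1$, so $H_v=O_*(\sqrt n)$. Consequently
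$$Q_v=\tfrac12S_v+O_*(1).$$

The vector $Q_v$ depends only on $Y_v$ and its ancestors, and it is odd in $Y_v$. Under $\Pi$, the terms of (A.5) are therefore martingale differences in the level. Each is $O_*(\sqrt n)$, so Burkholder's inequality gives $j(\theta)=O_*(n)$. By orthogonality, the independence of $a_v$ and $S_v$, and (A.2),
$$\mathbb E\|j\|_2^2=\sum_v|v|\,\mathbb E\big[a_v^{-2}\|\mathcal IQ_v\|_2^2\big]=(1+o(1))\frac{nt_0}4\,\mathbb E\|\mathcal IS\|_2^2+O(n^{3/2}).$$
Together with (A.1), this proves (5). $\square$

## Appendix B. Proof of Theorem 1

By (1), we must show that $\inf_L\langle\ell(\delta)\rangle\sim\lambda c_*\varepsilon^2J^2$.

### B.1. Upper bound

Fix $\eta$ and apply Lemma 2 with $n=\lceil J/\log B\rceil$. For integers $k\ge0$ and multiples $\theta\in[0,1]$ of $B^{-n}$, define
$$\sqrt\varepsilon\,(W_{k+\theta}-W_k)=Z_{\varepsilon(k+1)}(\theta)-Z_{\varepsilon k}(\theta).$$
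Fill the gaps with independent Brownian bridges. Let $\mathcal G_t$ be generated by $W$ up to time $t$ and by the filtration of Lemma 2 at time $\varepsilon\lfloor t\rfloor$. Then $W$ is a Brownian motion in $(\mathcal G_t)$, and we define $X$ by (2).

Write $A^k=A_{\varepsilon k}$ and $R^k_\theta=X_{k+\theta}/X_k$. Set $L_{-1+\theta}=xA^0(\theta)$ and, for $k\ge0$,
$$L_{k+\theta}-L_k=X_k\max_{0\le\theta'\le\theta}\big(A^k(\theta')+R^k_{\theta'}-1\big)=:X_k\big(A^k(\theta)+R^k_\theta-1+\Delta^k_\theta\big).$$
This process is nondecreasing and adapted to $(\mathcal G_t)$. By (5), its mean inherited fleet is evenly staggered. By Proposition 1, it suffices to bound its loss.

We first show that $\Delta^k_\theta=O_*(\varepsilon)$. Put
$$\omega(u)=\max_{0\le u'\le u\wedge\theta}|R^k_{\theta-u'}-R^k_\theta|,\qquad m(u)=A^k(\theta)-A^k(\theta-u).$$
We have $\omega(u)=O_*(\sqrt{\varepsilon u})$. Jensen's inequality and (5) give $1/m(u)=O_*(1/u)$ for $u\le\theta$. Splitting the maximum dyadically and using $(\omega-m)^+\le\omega^3/m^2$, we obtain
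$$0\le\Delta^k_\theta\le\omega(\varepsilon)+\sum_{i\ge0:\,2^i\varepsilon\le\theta}\frac{\omega(2^{i+1}\varepsilon)^3}{m(2^i\varepsilon)^2}.$$
By Hölder's inequality the $i$th term is $O_*(2^{-i/2}\varepsilon)$, which proves the claim.

In the first lifetime, $K_\theta-X_\theta=x\Delta^0_\theta$, so $\delta_\theta=O_*(\varepsilon)$. For $k\ge1$, substitution in $K_t=L_t-L_{t-1}$ gives, with $R=R^{k-1}$,
$$\frac{K_{k+\theta}-X_{k+\theta}}{X_{k-1}}=R_1A^k(\theta)-A^{k-1}(\theta)-(R_\theta-1)+R_1\Delta^k_\theta+\Delta^{k-1}_1-\Delta^{k-1}_\theta. \tag{B.1}$$
Let $\bar Z=Z_{\varepsilon k}-Z_{\varepsilon(k-1)}$ and $\bar j=\int_{\varepsilon(k-1)}^{\varepsilon k}j_\tau\,d\tau=O_*(\varepsilon J)$. Since $B^{-n}\le\varepsilon$,
$$R_\theta-1=\bar Z(\theta)+O_*(\varepsilon).$$
By (4) and $0\le A\le1$, we have $A_\tau-A^{k-1}=O_*(\sqrt\varepsilon)$ for $\tau\in[\varepsilon(k-1),\varepsilon k]$. Using (4) again,
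$$A^k-A^{k-1}=\bar Z-A^{k-1}\bar Z(1)+\bar j+O_*(\varepsilon).$$
The terms containing $\bar Z$ thus cancel in (B.1), up to $O_*(\varepsilon)$. As $X_{k-1}/X_{k+\theta}=1+O_*(\sqrt\varepsilon)$,
$$\delta_{k+\theta}=\bar j(\theta)+O_*(\varepsilon).$$
Therefore $\delta_t=O_*(\varepsilon J)$ for all $t$. By (5) and Jensen's inequality, uniformly in $k$,
$$\int_0^1\mathbb E\,\delta_{k+\theta}^2\,d\theta\le\big((1+\eta)^5c_*+o(1)\big)\varepsilon^2J^2.$$
Now $\ell(z)\le(1+\eta)\lambda z^2+C_\eta z^4$, and the discount factor varies by at most a factor $e^{\rho\varepsilon}$ within a lifetime. Letting $\varepsilon\to0$ and then $\eta\to0$ proves the upper bound.

### B.2. Lower bound

Take a sequence $\varepsilon\to0$ and policies, with arbitrary inherited fleets, such that
$$\frac{\langle\ell(\delta)\rangle}{\lambda\varepsilon^2J^2}\to c<\infty.$$
We show that $c\ge c_*$.

Split $\delta=\delta'+\delta''$, where $\delta'=\delta\mathbf 1_{\{|\delta|\le\sqrt\varepsilon\}}$. By convexity, $\ell(z)\ge(\lambda-o(1))\min(z^2,\sqrt\varepsilon|z|)$. Hence
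$$\langle\delta'^2\rangle\le(c+o(1))\varepsilon^2J^2,\qquad \langle|\delta''|\rangle\le C\varepsilon^{3/2}J^2,\qquad \langle|\delta|\rangle\le C\varepsilon J. \tag{B.2}$$
We also use $\langle\zeta_{\cdot+\theta}\rangle\le e^{\rho\varepsilon}\langle\zeta\rangle$, which holds for $\zeta\ge0$ and $0\le\theta\le1$.

Let $a^t(d\theta)=dL_{t-1+\theta}/X_t$ for $\theta\in(0,1]$. This is an $\mathcal F_t$-measurable nonnegative measure on $\mathbb T$, of mass $1+\delta_t$. With $R_\theta=X_{t+\theta}/X_t$,
$$a^{t+1}=\tilde a^t+du,\qquad \tilde a^t=\frac{a^t+dR}{R_1},\qquad u_\theta=\frac{R_\theta}{R_1}\,\delta_{t+\theta}.$$
Here $du$ is the distribution $\varphi\mapsto\varphi(0)(u_1-u_0)-\int_0^1\varphi'u\,d\theta$, and $dR$ is defined likewise.

Fix $\gamma$ as in Section 3.1, supported in $[s_0,1-s_0]\times[-M,M]$. Only $y\in[\varepsilon^{1-s_0},\varepsilon^{s_0}]$ contributes to $F$ and $\Psi$. Define probability laws $\mu_s^\varepsilon$ on $[0,\infty)$ by
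$$\int\phi\,d\mu_s^\varepsilon=\Big\langle\int_{\mathbb T}\phi(a^{\,\cdot}_{\varepsilon^s})\,d\theta\Big\rangle,$$
and put $\mu^\varepsilon(ds,dz)=\mu_s^\varepsilon(dz)\,ds$.

**Step 1: demand noise raises $F$.** Fix $y$ and $\theta$. Put
$$z=a_y^t(\theta),\qquad \zeta=\int_0^1P_y(\theta-\theta')\,dR_{\theta'},\qquad \tilde z=\tilde a^t_y(\theta)=\frac{z+\zeta}{R_1}.$$
The process $R$ is independent of $\mathcal F_t$. From (3), the Itô isometry and the Burkholder–Davis–Gundy inequality,
$$\mathbb E\zeta=O(\varepsilon),\qquad \zeta=O_*(\sqrt{\varepsilon/y}),\qquad \mathbb E\zeta^2\ge\frac\varepsilon{2\pi y}-C\varepsilon.$$
Also $\tilde z-z=\zeta+(R_1^{-1}-1)(z+\zeta)$, where $R_1^{-1}-1$ is $O_*(\sqrt\varepsilon)$ and has mean $O(\varepsilon)$.

If $z\le M$, then given $\mathcal F_t$ the increment $\tilde z-z$ has mean $O(\varepsilon/\sqrt y)$. Its second moment is at least $\varepsilon/(2\pi y)-C\varepsilon/\sqrt y$, and its third absolute moment is $O((\varepsilon/y)^{3/2})$. Taylor's formula gives
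$$\mathbb E[G(s,\tilde z)-G(s,z)\mid\mathcal F_t]\ge\frac{\varepsilon\,\gamma(s,z)}{4\pi y}-\frac{C\varepsilon}{\sqrt y}-C\Big(\frac\varepsilon y\Big)^{3/2}.$$
If $z>M$, the same inequality holds because $G\ge0$ and $G(s,z)=\gamma(s,z)=0$. Integrating, with $|dy/y|=J\,ds$, we get
$$\langle F(\tilde a^{\,\cdot})-F(a^{\,\cdot})\rangle\ge\frac{\varepsilon J}{4\pi}\int\gamma\,d\mu^\varepsilon-o(\varepsilon). \tag{B.3}$$

**Step 2: lowering $F$ requires a capacity gap.** Since $G_z$ is bounded, (3) gives $\|\Psi_a\|_\infty\le C\varepsilon^{s_0}$ and $\|\Psi_a'\|_\infty\le CJ$ for every $a$. Since $\gamma$ and $z\gamma$ are bounded,
$$|G_z(s,\tilde z)-G_z(s,z)|\le C|\zeta|/R_1+C|\log R_1|=O_*(\sqrt{\varepsilon/y}).$$
By (3), it follows that
$$\|\Psi_{\tilde a^t}'-\Psi_{a^t}'\|_2=O_*(\varepsilon^{s_0/2}). \tag{B.4}$$

On the event $\max_\theta R_\theta/R_1\le1+\varepsilon^{1/4}$, convexity of $F$ gives
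$$F(\tilde a^t)-F(a^{t+1})\le C\varepsilon^{s_0}(|\delta_t|+|\delta_{t+1}|)+(1+\varepsilon^{1/4})\int_0^1|\Psi_{\tilde a^t}'(\theta)|\,|\delta_{t+\theta}|\,d\theta.$$
The complementary event has probability $O(\varepsilon^q)$ for every $q$. On it we bound the left side by $F(\tilde a^t)$, which is $O_*(1)$ because $G(s,\tilde z)\le C(1+|\zeta|/R_1)$. This event therefore contributes $o(\varepsilon)$.

By (B.2), the endpoint terms and the part of the integral involving $\delta''$ also average to $o(\varepsilon)$. For $\delta'$, use Cauchy–Schwarz and (B.4), noting that $\|\Psi_{a^t}'\|_2\le C$ by Lemma 1. We obtain
$$\langle F(\tilde a^{\,\cdot})-F(a^{\,\cdot+1})\rangle\le\varepsilon J\Big(\sqrt c\,\big\langle\|\Psi_{a^\cdot}'\|_2^2\big\rangle^{1/2}+o(1)\Big).$$
Finally, $0\le F(a^t)\le C\varepsilon^{s_0}$, so $\langle F(a^{\cdot+1})-F(a^\cdot)\rangle\le C\varepsilon^{1+s_0}$. Combining these estimates with (B.3) yields
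$$\frac1{4\pi}\int\gamma\,d\mu^\varepsilon\le\sqrt c\,\big\langle\|\Psi_{a^\cdot}'\|_2^2\big\rangle^{1/2}+o(1). \tag{B.5}$$

**Step 3: passage to the limit.** Consider the put functions
$$p^\varepsilon(s,z)=\int(z-z')^+\mu_s^\varepsilon(dz').$$
They are convex and 1-Lipschitz in $z$. By the semigroup property and Jensen's inequality, they are nondecreasing in $s$. Helly's theorem gives a subsequence converging everywhere to a function $p$. By (B.2), $(z-1)^+\le p(s,z)\le z^+$. Thus $p(s,\cdot)$ is the put function of a probability law $\mu_s$ on $[0,\infty)$ with mean at most one. The same holds for $p(0+,\cdot)$, whose law we call $\mu_0$.

On $(0,1)\times\mathbb R$, define the nonnegative Radon measures
$$\mu=\mu_s(dz)\,ds,\qquad \Lambda=d_sp(s,z)\,dz.$$
The measure $\Lambda$ is carried by $\{z>0\}$. Lemma 1 gives
$$\big\langle\|\Psi_{a^\cdot}'\|_2^2\big\rangle\le-\frac12\iint\partial_s(\gamma^2)\,p^\varepsilon\,dz\,ds\longrightarrow\frac12\int\gamma^2d\Lambda.$$
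Hence (B.5) becomes
$$\Big(\int\gamma\,d\mu\Big)^2\le8\pi^2c\int\gamma^2\,d\Lambda.$$
This extends to every $\gamma\in C_c$ by uniform approximation of $|\gamma|$. By the Riesz representation theorem in $L^2(\Lambda)$,
$$\mu=f\Lambda\quad\text{for some }f\text{ with}\quad\int f^2d\Lambda\le8\pi^2c.$$

**Step 4: completing the square.** For $\eta>0$, let
$$\gamma_\eta(s,z)=\frac{1-s}{(z+\eta)^2},\qquad q_\eta(s)=\int\frac{\mu_s(dz)}{(z+\eta)^2}=6\int_0^\infty\frac{p(s,z)}{(z+\eta)^4}\,dz.$$
The function $q_\eta$ is bounded and nondecreasing. Integration by parts gives
$$6\int\gamma_\eta^2\,d\Lambda=\int_{(0,1)}(1-s)^2\,dq_\eta(s)=2\int\gamma_\eta\,d\mu-q_\eta(0+).$$
Therefore
$$\int(f-6\gamma_\eta)^2d\Lambda+6q_\eta(0+)=\int f^2d\Lambda.$$
Letting $\eta\to0$ and applying Fatou's lemma,
$$\int\Big(f-\frac{6(1-s)}{z^2}\Big)^2d\Lambda+6\int z^{-2}\,\mu_0(dz)\le8\pi^2c. \tag{B.6}$$
Since $\mu_0$ has mean at most one, Jensen's inequality gives $\int z^{-2}d\mu_0\ge1$. Thus $c\ge6/(8\pi^2)=c_*$. $\square$

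## Appendix C. Proof of Theorem 2

Apply Appendix B.2 with $c=c_*$, along any subsequence on which $p^\varepsilon$ converges. The right side of (B.6) is now 6. Hence $\mu_0$ is the unit mass at 1, and $f=6(1-s)/z^2$ almost everywhere for $\Lambda$. Consequently
$$\Lambda=\frac{z^2}{6(1-s)}\,\mu.$$
This has the form of the forward equation of Dupire (1994). In particular, $p$ is continuous in $s$. For $\phi\in C_c^\infty(0,\infty)$ we have $\int\phi\,d\mu_s=\int\phi''(z)p(s,z)\,dz$, so
$$\int\phi\,d\mu_s=\phi(1)+\int_0^s\frac{1}{3(1-s')}\int\frac{z^2}2\phi''(z)\,\mu_{s'}(dz)\,ds'.$$
In the variables $\log z$ and $\varsigma^2=\frac13\log\frac1{1-s}$, this is the heat equation with drift $-1/2$. Fourier transformation shows that it has only one solution among sub-probability measures, and that solution has mass one. Thus $\mu_s$ is the stated lognormal law. Since the limit is unique, $p^\varepsilon\to p$ along the whole family.

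It remains to replace the Poisson kernel by the uniform density $\chi$ on $[0,\varepsilon^s)$. For $0<\eta<\min(s,1-s)$,
$$\|\chi*P_{\varepsilon^{s+\eta}}-\chi\|_1\to0,\qquad \|\chi*P_{\varepsilon^{s-\eta}}-P_{\varepsilon^{s-\eta}}\|_1\to0.$$
The average mass of $a^t$ is bounded by (B.2). Jensen's inequality therefore gives
$$p^\varepsilon(s-\eta,z)-o(1)\le\Big\langle\int_{\mathbb T}(z-\chi*a^{\,\cdot})^+d\theta\Big\rangle\le p^\varepsilon(s+\eta,z)+o(1).$$
By continuity of $p$, the middle term tends to $p(s,z)$.

For $t\ge1$ and $\theta>\varepsilon^s$, we have $\chi*a^t(\theta)=\iota_{t-1+\theta}X_{t-1+\theta}/X_t$. The demand ratio is $1+O_*(\sqrt\varepsilon)$. A time shift of at most one lifetime changes the average of a bounded process by $O(\varepsilon)$. Hence $\langle(z-\iota)^+\rangle\to p(s,z)$ for every $z$, which implies the asserted weak convergence. $\square$
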